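\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,upgreek,times,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\EE}{\operatorname{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\apu}{\alpha_{\mathrm{pu}}}
\newcommand{\adr}{\alpha_{\mathrm{dr}}}
\newcommand{\bra}[1]{\langle #1\rangle}

\title{A Square-Root Law for Backtracking in the\\ Discrete Bouncy Particle Sampler on Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Discrete Bouncy Particle Sampler of Sherlock and Thiery answers a rejected step by attempting a reflection, and reverses its direction if the reflection is rejected too. For smooth product targets these reversals are known to disappear as the dimension grows. We determine what can be guaranteed when the target is only assumed to be log-concave.

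Let $\apu$ and $\adr$ be the stationary acceptance rates of steps and of reflections, with Gaussian or unit-sphere directions. For reflections in the gradient we prove that $1-\adr\le 32(1-\apu)^{1/2}$ for every log-concave target, step size and dimension $d\ge2$. The exponent is optimal. For every $d\ge 2$ and every sufficiently small value of $1-\apu$, we construct a smooth log-concave target with identity covariance on which no vector field, deterministic or random, does better by more than an absolute constant. A modified sampler, which needs projections onto level sets, raises the exponent to one up to a logarithm. Finally, backtracking can cost a full factor of the dimension. On the uniform distribution over a cube, with Gaussian directions, full refreshment at any rate, reflections built from the violated constraints and any step size up to half the diameter, the sampler needs at least order $d^2$ iterations to decorrelate. Fewer than $d$ exact reflections suffice on average.
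\end{abstract}

\section{Introduction}

The Bouncy Particle Sampler \citep{peters,bouchard} avoids random-walk behaviour by moving along straight lines and reflecting off the contours of the target. Simulating it exactly usually calls for bounds on derivatives of the log-density. The Discrete Bouncy Particle Sampler of \citet{ST} dispenses with these bounds by adding a delayed-rejection reflection to the guided walk of \citet{gustafson}. Related schemes appear in \citet{neal} and \citet{vanetti}. When the target is uniform on a set, the move coincides with Galilean Monte Carlo \citep{skilling}, which is used in nested sampling. The price of discretization is that a reflection can fail. The particle then backtracks, which undoes the persistence that the method was designed to create.

The guarantees against backtracking that we know of all rest on smoothness. Theorem~1 of \citet{ST} shows that, at a fixed step size, the acceptance rate of reflections tends to one as $d\to\infty$. It concerns products of rescaled copies of a density with finite Fisher information, whose logarithm has a Lipschitz second derivative. \citet{hug} control the change in log-density along a sequence of such reflections when the Hessian is bounded and Lipschitz. \citet{bertazzi} expand the rejection probability of related splitting schemes in the step size, with coefficients that depend on derivatives of the target. For hard constraints, \citet{kroupa} document slow mixing of Galilean Monte Carlo in balls and cubes through simulations and reduced models.

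This article finds the exact order of the worst-case backtracking rate over log-concave targets. We measure the step size through the rejection rate $r$ of the position update, which is scale-free and can be read off a run. Theorem~\ref{thm.upper} shows that at most a fraction $32\,r^{1/2}$ of gradient reflections fail, whatever the dimension, smoothness or conditioning. Theorem~\ref{thm.lower} shows that, for small $r$ and in every dimension $d\ge2$, no choice of vector field improves the order of this bound, even for smooth targets with identity covariance. The obstruction is that one reflection must serve several level sets at once, and Proposition~\ref{prop.level} shows that a sampler able to project onto level sets escapes it. Proposition~\ref{prop.cube} shows that the conclusion of Theorem~1 of \citet{ST} fails on the cube, with Gaussian directions, for every field. On the same target, under the restrictions listed in Section~\ref{sec.cube}, Theorem~\ref{thm.cube} turns backtracking into a lower bound of order $d^2$ on the decorrelation time.

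The upper bounds come from convex geometry. One step is a variant of the rolling theorem of \citet{schutt}, with the ratio of surface area to volume replacing the ratio of dimension to inradius; see \citet{larson} for a related bound on inner parallel bodies. Another step uses the fact that a convex set has few short chords. \citet{liu} use a fact of this kind to study exact billiards, and the one-dimensional inequality behind our version is classical in reliability theory \citep{barlow}. The proof of Theorem~\ref{thm.cube} uses forward and backward martingales in the spirit of \citet{lyons}.

Throughout, $d\ge2$ and $\pi$ is a probability density on $\bR^d$, taken to be upper semicontinuous when it is log-concave. The circle constant is written $\uppi$. A convex body $K$ is a compact convex set with non-empty interior; its volume is $|K|$ and its surface area is $S(K)$. We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ and $\vee$ for minimum and maximum, and $x_+=x\vee0$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

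\section{The sampler and its acceptance rates}

\subsection{Algorithm description}\label{sec.alg}

The state is a position $x$ and a direction $u$. The law $\rho$ of the direction is either $\rho_G=\mathsf N(0,I_d/d)$ or the uniform law $\rho_S$ on the unit sphere. For $F\ne0$, let
\[
\mathscr R_F(u)=u-2\bra{u,F}F/\|F\|^2 .
\]
Given a step size $\delta>0$ and a non-vanishing measurable vector field $F$, one iteration from $(x,u)$ is as follows.
\begin{enumerate}
\item \textsc{Position Update}: let $y=x+\delta u$. With probability $1\wedge\{\pi(y)/\pi(x)\}$, move to $(y,u)$ and skip Step 2.
\item \textsc{Direction Reflection}: let $u'=\mathscr R_{F(y)}(u)$ and $z=y+\delta u'$. Move to $(z,u')$ with probability
\[
1\wedge\frac{\{\pi(z)-\pi(y)\}_+}{\pi(x)-\pi(y)} .
\]
Otherwise backtrack, that is, move to $(x,-u)$.
\item \textsc{Direction Refreshment}: apply a $\rho$-invariant kernel to the direction.
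\end{enumerate}
The chain leaves $\pi\otimes\rho$ invariant \citep[Lemma 1]{ST}. At stationarity, let $\apu$ be the probability that Step 1 accepts, and let $\adr$ be the probability that Step 2 accepts given that it is reached. Neither depends on Step 3. We write
\[
r=1-\apu,\qquad b=r\,(1-\adr),\qquad h=\delta/d^{1/2}.
\]
Thus $r$ is the mean number of field evaluations per iteration, $b$ is the mean number of reversals per iteration, and $h$ is the standard deviation of one coordinate of the step.

\subsection{Choice of vector field}

We allow $F(y)$ to be random, drawn afresh from a law that depends on $y$ alone. The phrase \emph{every field} includes this case. It therefore covers surrogate gradients, smoothed gradients, random projections of the gradient, and fields designed with complete knowledge of $\pi$ and $\delta$.

A field is \emph{separating} if, for almost every $y$,
\begin{equation}\label{eq.sep}
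\bra{F(y),z-y}\ge0\quad\text{whenever }\pi(z)>\pi(y).
\end{equation}
For log-concave $\pi$ the standard choice $F=\nabla\log\pi$ is separating. Indeed, the gradient exists almost everywhere on the support and satisfies \eqref{eq.sep} by concavity. It vanishes only at modes, where any vector may replace it. Outside the support, one takes the inward normal of any hyperplane separating $y$ from the support.

\section{Backtracking on log-concave targets}

\subsection{A dimension-free upper bound}

Our first result is proved in Appendix~\ref{app.upper}.

\begin{theorem}\label{thm.upper}
Let $\pi$ be log-concave on $\bR^d$, let $\rho\in\{\rho_G,\rho_S\}$, and let the field be separating. For every $\delta>0$,
\[
1-\adr\le 32\,(1-\apu)^{1/2}.
\]
\end{theorem}

The target may have kinks, hard boundaries and arbitrarily different length scales. We have not optimized the constant, and the bound is informative only when $r$ is small. Its content is the exponent, together with the absence of any dependence on $\pi$ or $d$.

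The following picture suggests where the square root comes from. Suppose that the particle overshoots a level set of unit radius of curvature by a distance $h$. The field is evaluated at the overshoot, and convexity only forces it to lie within an angle of order $h^{1/2}$ of the correct normal. A reflection that is misaligned by a small angle fails with probability proportional to that angle. The proof makes this precise without assuming any bound on curvature.

\subsection{A matching lower bound for every field}

That picture might suggest that a better field would remove the square root. The next result, proved in Appendix~\ref{app.lower}, rules this out.

\begin{theorem}\label{thm.lower}
There are absolute constants $c,r_0>0$ with the following property. Let $d\ge2$, $\rho\in\{\rho_G,\rho_S\}$ and $0<r\le r_0$. Then there are a step size $\delta$ and a density $\pi$ on $\bR^d$ such that:
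\begin{enumerate}
\item[(i)] $\pi$ has mean zero and identity covariance, and $-\log\pi$ is infinitely differentiable and strongly convex, with bounded Hessian;
\item[(ii)] $1-\apu=r$;
\item[(iii)] for every field, $1-\adr\ge c\,r^{1/2}$.
\end{enumerate}
\end{theorem}

The target, including the bounds on its Hessian, depends on $r$ and $d$. Before smoothing, its level sets are cubes whose edges have been rounded by fine polygons. The polygons at low levels are staggered against those at high levels. A rejected point then lies within one step of two families of level sets whose normals differ by an angle of order $r^{1/2}$, and no reflection suits both.

Theorems~\ref{thm.upper} and~\ref{thm.lower} together give, for all $d\ge2$ and $0<r\le r_0$,
\[
c\,r^{1/2}\ \le\ \sup_{(\pi,\delta)}\ \inf_F\ (1-\adr)\ \le\ 32\,r^{1/2},
\]
where the supremum is over log-concave targets and step sizes with $1-\apu=r$. The ordinary gradient attains this order. In this range of $r$, a guarantee of $n$ reflection attempts per reversal, valid for all log-concave targets, costs order $n^2$ iterations per attempt.

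\subsection{Reflections that see the level set}

Consider the following \emph{level-projected} sampler, a reflective slice sampler in the sense of \citet{neal}. Draw a standard exponential variable $E$ and set $K=\{z:\pi(z)\ge e^{-E}\pi(x)\}$. Perform Steps 1 and 2 for the uniform law on $K$, with the field $F(y)=p_K(y)-y$, where $p_K(y)$ is the point of $K$ nearest to $y$. Then perform Step 3. Given $K$, the stationary position is uniform on $K$, so this sampler preserves $\pi\otimes\rho$. Its value of $\apu$ is the same as before. It requires a projection onto a convex set, which is more than a pointwise evaluation.

\begin{proposition}\label{prop.level}
For every log-concave $\pi$, $\rho\in\{\rho_G,\rho_S\}$ and $\delta>0$, the level-projected sampler satisfies $1-\adr\le44\,r\log(e/r)$. If $\pi$ is uniform on a convex body, then $1-\adr\le16\,r$.
\end{proposition}

For uniform targets this is simply the sampler of Section~\ref{sec.alg} with the nearest-point field. The cube shows that the exponent one cannot be improved.

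\begin{proposition}\label{prop.cube}
Let $\pi$ be uniform on $[0,1]^d$ and let $\rho=\rho_G$. For each $m_0>0$ there are $c_0,h_0>0$, depending only on $m_0$, such that $1-\adr\ge c_0\,r$ for every field whenever $h\le h_0\wedge(m_0/d)$.
\end{proposition}

With $h=m/d$ and $d\to\infty$, the rate $\apu$ tends to $\exp\{-m(2/\uppi)^{1/2}\}$, which can be any number in $(0,1)$. For each such tuning, $\adr$ stays bounded away from one, whatever the field. Hence the regularity assumptions in Theorem~1 of \citet{ST} cannot be replaced by log-concavity, even for product targets.

\section{The cost of backtracking on the cube}\label{sec.cube}

Frequent reversals do not by themselves prove that a non-reversible chain is slow, and one can always make them rare by shrinking $\delta$. We now show that, on the cube, no such compromise succeeds. We work under the following assumptions.
\begin{description}
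\item[C1] The target is uniform on $Q=[0,1]^d$, $\rho=\rho_G$, and $0<\delta\le d^{1/2}/2$.
\item[C2] The field is deterministic and, for $y\notin Q$, $F_i(y)=0$ whenever $y_i\in[0,1]$.
\item[C3] Step 3 redraws the direction from $\rho_G$ with probability $q\in[0,1]$, and otherwise keeps it.
\end{description}
Assumption C2 covers the nearest-point field, the normal of the most violated face, and any other combination of normals of violated faces. Assumption C3 is the full refreshment of \citet{ST}, with $q=1-e^{-\kappa\delta}$ in their notation.

\begin{theorem}\label{thm.cube}
Under Assumptions C1--C3, the positions $X_n$ of the stationary chain satisfy
\[
\frac1d\sum_{i=1}^d\operatorname{Corr}(X_{0,i},X_{n,i})\ \ge\ 1-\frac{Cn}{d^2}\qquad(n\ge1),
\]
where $C$ does not depend on $d$, $\delta$, $q$ or the field.
\end{theorem}

The proof is in Appendix~\ref{app.cube}. The order $d^2$ is that of the random walk Metropolis algorithm on such targets \citep{NRY}, which uses no normal vectors at all.

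For comparison, let a stationary particle move for time $d^{1/2}$ with exact reflections at the faces of $Q$. Its coordinates then receive independent standard Gaussian increments, folded into $[0,1]$. This is the time-one kernel of reflected Brownian motion, so every square-integrable function of the position has autocorrelation at most $e^{-\uppi^2/2}<0.01$. The expected number of reflections is $(2/\uppi)^{1/2}d$. The discrete sampler therefore needs at least of order $d$ times as many iterations as the exact dynamics needs reflections.

\section{Discussion}

Log-concavity alone makes the position-update acceptance rate a certificate against backtracking, and the square root is the best such certificate. Neither a better field nor preconditioning by the exact covariance improves its order. What does help is letting the reflection depend on the level drawn in the accept--reject decision. It would be useful to know whether the gain in Proposition~\ref{prop.level} can be had with a few pointwise evaluations in place of a projection, and whether its logarithm is needed.

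Our lower bounds concern reflections in a hyperplane. They do not cover the second partial-gradient operator in Section 2.4 of \citet{ST}, which negates a whole subspace. We have also not proved Theorem~\ref{thm.cube} for Ornstein--Uhlenbeck or Brownian refreshment, or for fields outside Assumption C2.

\appendix

\section{Level sets and proofs of the upper bounds}\label{app.upper}

\subsection{Reduction to level sets}

Let $\xi=\delta u$ with $u\sim\rho$, and let $\sigma=-\mathscr R_{F(y)}$. This is an orthogonal involution whose fixed space is the line through $F(y)$. In particular $\sigma\xi$ has the law of $\xi$ for each $y$.

In the notation of Section~\ref{sec.alg}, $\pi(x)$ times the probability of backtracking from $(x,u)$ is $\{\pi(x)-\pi(y)\vee\pi(z)\}_+$. Changing variable from $x$ to $y$, and replacing $\xi$ by $-\xi$, gives
\begin{equation}\label{eq.b}
r=\int\EE\{\pi(y+\xi)-\pi(y)\}_+\,\md y,\qquad
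b=\int\EE\{\pi(y+\xi)-\pi(y)\vee\pi(y+\sigma\xi)\}_+\,\md y .
\end{equation}
For a convex body $K$, put
\[
r_K=\frac1{|K|}\int_{K^c}\PP(y+\xi\in K)\,\md y,\qquad
b_K=\frac1{|K|}\int_{K^c}\PP(y+\xi\in K,\ y+\sigma\xi\notin K)\,\md y,
\]
and $s_K=hS(K)/|K|$. Let $\pi=e^{-U}$ be log-concave. For $v>\min U$ the set $K_v=\{U\le v\}$ is a convex body. Since $\pi(x)=\int e^{-v}1(x\in K_v)\,\md v$, the measure $\mu(\md v)=e^{-v}|K_v|\,\md v$ is a probability, and \eqref{eq.b} becomes
\begin{equation}\label{eq.slice}
r=\int r_{K_v}\,\mu(\md v),\qquad b=\int b_{K_v}\,\mu(\md v).
\end{equation}
The same formulas hold for the level-projected sampler, with the nearest-point field of $K_v$ used in $b_{K_v}$.

\subsection{The step distribution}

Let $R=(\xi_1^2+\xi_2^2)^{1/2}$, $\chi=\EE(\xi_1)_+/h$ and $\psi(t)=e^t-1-t$. For both choices of $\rho$ we have $\EE\xi_1^2=h^2$ and, for $0\le s\le1$,
\begin{equation}\label{eq.mom}
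(2\uppi)^{-1/2}\le\chi\le\tfrac12,\qquad
\EE\psi\{s(\xi_1)_+/h\}\le\tfrac12s^2,\qquad
\EE\psi(sR/h)\le\tfrac94s^2 .
\end{equation}
Indeed, $\psi(st)\le s^2\psi(t)$ for $t\ge0$, and under $\rho_G$ the two expectations at $s=1$ are $0.488\ldots$ and $2.223\ldots$. A draw from $\rho_G$ is a draw from $\rho_S$ times an independent length with second moment one. Passing to $\rho_S$ therefore increases first moments and decreases moments of order at least two. The bound $\chi\le1/2$ is the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem.half}
Let $H=\{\xi:\bra{\xi,n}\le-t\}$, with $\|n\|=1$ and $t>0$. Let $\omega\in[0,\uppi/2]$ be the angle between the lines through $n$ and $F$. Then
\[
\PP(\xi\in H,\ \sigma\xi\notin H)\le(\omega/\uppi)\PP(R>t).
\]
If $t\le h/2$, the left-hand side is at least $\omega/8$.
\end{lemma}

\begin{proof}
The vectors $n$ and $\sigma n$ make an angle $2\omega$. The projection of $\xi$ onto a plane containing them has a radius distributed as $R$ and an independent uniform angle. Given $R>t$, the events $\xi\in H$ and $\sigma\xi\in H$ are arcs of half-width $\arccos(t/R)$ whose centres are $2\omega$ apart. The probability is therefore
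\[
\uppi^{-1}\EE\{\omega\wedge\arccos(t/R);\,R>t\},
\]
which gives the upper bound. If $t\le h/2$ and $R\ge h$, the minimum is at least $2\omega/3$. Finally, $\PP(R\ge h)$ equals $e^{-1/2}$ under $\rho_G$ and $(1-1/d)^{(d-2)/2}\ge e^{-1/2}$ under $\rho_S$, and $2e^{-1/2}/(3\uppi)>1/8$.
\end{proof}

\subsection{Chords}

The next lemma relates $r$ to surface area, and shows that level sets with an unusually large surface area carry little weight.

\begin{lemma}\label{lem.chord}
Let $\pi$ be log-concave and $\bar s=\int s_{K_v}\,\mu(\md v)$. Then
\begin{equation}\label{eq.r}
r\ge\chi\bar s-\bar s^2/8,\qquad (1\wedge\bar s)/4\le r\le\bar s/2,
\end{equation}
and, for $1\le p<2$,
\begin{equation}\label{eq.holder}
\int s_{K_v}^p\,\mu(\md v)\le\frac{\bar s^{\,p}}{2-p}.
\end{equation}
In particular, \eqref{eq.r} holds for any convex body $K$ with $(r_K,s_K)$ in place of $(r,\bar s)$.
\end{lemma}

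\begin{proof}
A log-concave density decays at least exponentially, so the diameter of $K_v$ grows at most linearly and $\bar s<\infty$. Fix a unit vector $n$, and let $K_v^n$ be the orthogonal projection of $K_v$ onto $n^\perp$. For $z\in K_v^n$, let $L(z,v)$ be the length of the chord of $K_v$ above $z$. The epigraph of $U$ is convex, so $L$ is concave on the convex set $\{(z,v):z\in K_v^n\}$. On this set, the measure $\nu=e^{-v}\,\md z\,\md v$ has finite mass $M=M(n)$, and $\int L\,\md\nu=1$.

Marginals of log-concave functions are log-concave \citep{prekopa}, so $G(l)=\nu(L\ge l)/M$ is log-concave, with $G(0)=1$. If $0<G(l)<1$, then $G(t)\le G(l)^{t/l}$ for $t\ge l$. Hence
\[
\frac1M=\int_0^\infty G(t)\,\md t\le l+\frac{l\,G(l)}{-\log G(l)}\le\frac l{1-G(l)} .
\]
It follows that
\begin{equation}\label{eq.short}
1-G(l)\le Ml\qquad(l>0),
\end{equation}
the cases $G(l)\in\{0,1\}$ being immediate.

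For $\xi=ln$ put $W(\xi)=lM(n)$. Given this step, the stationary rejection probability is
\[
\int e^{-v}\,|K_v\setminus(K_v-\xi)|\,\md v=\int(L\wedge l)\,\md\nu=M\int_0^lG(t)\,\md t .
\]
By \eqref{eq.short}, this lies between $\int_0^W(1-t)_+\,\md t$ and $W$. The former is at least $\theta W-\theta^2W^2/2$ for each $\theta\in(0,1]$. Cauchy's projection formula gives $W(\xi)=\int w_v(\xi)\,\mu(\md v)$, where
\[
w_v(\xi)=\frac{l\operatorname{vol}_{d-1}(K_v^n)}{|K_v|}
=\frac1{2|K_v|}\int_{\partial K_v}|\bra{\xi,n_x}|\,\md S(x)
\]
and $n_x$ is the unit normal at $x$. Thus $\EE w_v(\xi)=\chi s_{K_v}$ and $\EE W=\chi\bar s$, while Minkowski's inequality gives $\EE W^2\le\bar s^2/4$. Therefore
\[
\chi\theta\bar s-\theta^2\bar s^2/8\le r\le\chi\bar s .
\]
The choices $\theta=1$ and $\theta=1\wedge(1/\bar s)$ prove \eqref{eq.r}, because $\chi-1/8>1/4$.

By \eqref{eq.short}, under $\nu/M$ the variable $L$ is stochastically larger than a uniform variable on $(0,1/M)$. Also, $1/w_v(n)$ is the average of $L(\cdot,v)$ over $K_v^n$. Jensen's inequality at each level gives
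\[
\int w_v(n)^p\,\mu(\md v)=\int e^{-v}\operatorname{vol}_{d-1}(K_v^n)\,w_v(n)^{p-1}\,\md v
\le\int L^{1-p}\,\md\nu\le\frac{M^p}{2-p}.
\]
So the $L^p(\mu)$ norm of $v\mapsto w_v(\xi)$ is at most $(2-p)^{-1/p}W(\xi)$. Averaging over $\xi$ with Minkowski's inequality, and dividing by $\chi$, proves \eqref{eq.holder}.
\end{proof}

\subsection{Reflections off one convex body}

Fix a convex body $K$, and write $V=|K|$ and $\lambda=S(K)/V$. With $B$ the closed unit ball, let $K(t)=K+tB$ and $K(-t)=\{x:x+tB\subseteq K\}$ for $t\ge0$. We use the following standard facts \citep{schneider}. On the interval where it is positive, $t\mapsto|K(t)|$ has derivative $S\{K(t)\}$, and it is log-concave by the Brunn--Minkowski inequality. Moreover, surface area is monotone under inclusion of convex bodies.

Monotonicity gives $|K(-a)|\ge V(1-\lambda a)$. Log-concavity then gives, for $t\ge0$ and $0<a<1/\lambda$,
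\begin{equation}\label{eq.parallel}
|K(t)|\le Ve^{\lambda t},\qquad S\{K(-a)\}\ge\lambda|K(-a)|\ge\lambda V(1-\lambda a).
\end{equation}

For $y\notin K$, put $t(y)=\dist(y,K)$ and $n(y)=\{y-p_K(y)\}/t(y)$. Let $\omega(y)$ be the largest angle between $-n(y)$ and a unit vector $F$ satisfying $\bra{F,z-y}\ge0$ for all $z\in K$. Taking $z=p_K(y)$ shows that $\omega(y)\le\uppi/2$.

\begin{lemma}\label{lem.angle}
For every $T>0$,
\[
\frac1V\int_{0<t(y)<T}\omega(y)\,\md y\le(2\lambda T)^{3/2}+\frac\uppi2\,\psi(\lambda T).
\]
\end{lemma}

\begin{proof}
For $0<a<1/\lambda$, let $G_a$ be the set of $y$ with $0<t(y)<T$ and $\dist\{y,K(-a)\}=a+t(y)$.

We first show that $G_a$ is large. If $x\in\partial K(-a)$, the ball $x+aB$ touches $\partial K$ at some point $x+an$, and its tangent plane there supports $K$. For $0<t<T$, the point $y=x+(a+t)n$ is thus at distance $t$ from $K$. Since $K(-a)+aB\subseteq K$, its distance from $K(-a)$ is $a+t$, attained at $x$. The nearest-point map onto $K(-a)$, which is $1$-Lipschitz, therefore sends $G_a\cap\{t(y)=t\}$ onto $\partial K(-a)$. The coarea formula and \eqref{eq.parallel} yield $|G_a|\ge\lambda TV(1-\lambda a)$.

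Next, $\omega$ is small on $G_a$. Let $y\in G_a$ and $t=t(y)$, and write $y=x+(a+t)n$ with $x$ its nearest point in $K(-a)$. Then $x+an\in K$ is at distance $t$ from $y$, so $n=n(y)$. If $F$ is as in the definition of $\omega(y)$, then taking $z=x-aF$ gives $\bra{F,-n}\ge a/(a+t)$. Since $\sec\omega\ge1+\omega^2/2$, we obtain $\omega(y)^2\le2t/a<2T/a$.

Given $\theta>0$, take $a=2T/\theta^2$ and put $\tau=\lambda T$. The shell $\{0<t(y)<T\}$ has volume at most $V(e^\tau-1)$. If $a<1/\lambda$, the points of the shell with $\omega(y)>\theta$ lie outside $G_a$. In all cases, their volume is at most
\[
V\{e^\tau-1-\tau(1-\lambda a)_+\}=V[\psi(\tau)+\tau\{1\wedge(2\tau/\theta^2)\}].
\]
Integrate over $\theta\in(0,\uppi/2)$, using $\int_0^\infty\{1\wedge(2\tau/\theta^2)\}\,\md\theta=2(2\tau)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem.body}
If $\bra{F(y),z-y}\ge0$ for almost every $y\notin K$ and all $z\in K$, then $b_K\le2s_K^{3/2}$. For the nearest-point field, $b_K\le1\wedge s_K^2$.
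\end{lemma}

\begin{proof}
Write $s=s_K=\lambda h$. Since $b_K\le r_K\le1$, we may assume that $s\le1$. For $y\notin K$, the set $A=K-y$ lies in the half-space $H=\{\xi:\bra{\xi,n(y)}\le-t(y)\}$. If $\xi\in A$ and $\sigma\xi\notin A$, then either $\sigma\xi\in H\setminus A$, or $\xi\in H$ and $\sigma\xi\notin H$. Hence $b_K\le I_1+I_2$, where
\[
I_1=\frac1V\int_{K^c}\PP(\xi\in H\setminus A)\,\md y,\qquad
I_2=\frac1V\int_{K^c}\PP(\xi\in H,\ \sigma\xi\notin H)\,\md y .
\]
By spherical symmetry, $\PP(\xi\in H)=\PP\{\xi_1\ge t(y)\}$. Using \eqref{eq.parallel}, \eqref{eq.mom} and \eqref{eq.r},
\[
I_1\le\EE\{e^{\lambda(\xi_1)_+}-1\}-r_K\le(\chi s+s^2/2)-(\chi s-s^2/8)=\tfrac58s^2 .
\]
For the nearest-point field $\sigma H=H$, so $I_2=0$ and the second claim follows.

In general, Lemmas~\ref{lem.half} and~\ref{lem.angle}, with $\EE R^{3/2}\le(2h^2)^{3/4}$, give
\[
I_2\le\frac1{\uppi V}\EE\int_{0<t(y)<R}\omega(y)\,\md y\le\frac{2^{9/4}}\uppi s^{3/2}+\frac98s^2 .
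\]
So $b_K\le1.52\,s^{3/2}+1.75\,s^2$, which is at most $2s^{3/2}$ when $s\le1/16$. When $s>1/16$, we use instead $b_K\le r_K\le s/2\le2s^{3/2}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm.upper} and Proposition~\ref{prop.level}}

All the claims are trivial if $r\ge1/4$. Otherwise \eqref{eq.r} gives $\bar s\le4r$.

A separating field satisfies the hypothesis of Lemma~\ref{lem.body} for every $K_v$. By \eqref{eq.slice}, and \eqref{eq.holder} with $p=3/2$,
\[
b\le2\int s_{K_v}^{3/2}\,\mu(\md v)\le4\bar s^{3/2}\le32\,r^{3/2}.
\]
Dividing by $r$ proves Theorem~\ref{thm.upper}.

For the level-projected sampler, $b_{K_v}\le1\wedge s_{K_v}^2\le s_{K_v}^p$ for every $1\le p<2$. Hence $b\le(4r)^p/(2-p)$, and the choice $2-p=1/\log(1/r)$ gives $b\le16e\,r^2\log(1/r)$. For a uniform target, Lemma~\ref{lem.body} directly gives $b\le\bar s^2\le16r^2$. This proves Proposition~\ref{prop.level}.\qed

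\section{Lower bounds on backtracking}\label{app.lower}

Both proofs compare a shifted level set $A$ with a simpler set $H$. If $A$ and $H$ agree outside a set $N$, then
\begin{equation}\label{eq.compare}
\PP(\xi\in A,\ \sigma\xi\notin A)\ge\PP(\xi\in H,\ \sigma\xi\notin H)-2\PP(\xi\in N).
\end{equation}
Our estimates hold at each $y$ for all values of $F(y)$, so they cover random fields.

\subsection{Proof of Theorem~\ref{thm.lower}}

In this proof the prescribed rejection rate is denoted by $r_*$, and it is assumed smaller than a suitable absolute constant.

\paragraph{The target.}
Choose an integer $J$ such that $\varepsilon=\uppi/(4J)$ and $\eta=\varepsilon^2$ satisfy $r_*/64\le\eta\le r_*/16$. For $i\ne j$ and $0\le k\le2J$, define the convex functions
\[
\ell_{ijk}(x)=(|x_i|-d)\cos(k\varepsilon)+(|x_j|-d)\sin(k\varepsilon)-1 .
\]
Let $P_0$ be their maximum over all $i\ne j$ and even $k$, and let $P_1$ be their maximum over all $i\ne j$ and odd $k$. Set
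\[
U=\max\{0,\ P_0/\eta,\ 2P_1/\eta-4\},\qquad I=\int e^{-U}\,\md x,\qquad \pi=e^{-U}/I .
\]
The function $U$ is convex, and invariant under permutations and sign changes of the coordinates. For $v\ge0$, its level set is
\[
K_v=\{P_0\le v\eta\}\cap\{P_1\le(2+v/2)\eta\}.
\]
Formula \eqref{eq.slice} now holds with $\mu(\md v)=I^{-1}e^{-v}|K_v|\,\md v$.

Let $Q=[-d,d]^d$. Then $Q\subseteq K_v\subseteq\{1+(1+v\eta)/d\}Q$, the second inclusion coming from $k=0$. Hence $I\le e|Q|/(1-\eta)\le3|Q|$. Moreover $S(K_v)\ge S(Q)=|Q|$, and $S(K_v)\le|K_v|$ because $K_v$ contains a ball of radius $d$. It follows that $h/3\le\bar s\le h$, and \eqref{eq.r} gives
\begin{equation}\label{eq.rh}
h/12\le r\le h/2\qquad(h\le1).
\end{equation}
We will show that
\begin{equation}\label{eq.goal}
b\ge c\,r_*^{3/2}\quad\text{for every field and every }h\in[r_*,16r_*].
\end{equation}
For such $h$ we have $16\eta\le h\le1024\eta$.

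\paragraph{Points that see two normals.}
Let $Y$ consist of the points
\[
y=(d+\varrho\cos\theta,\ d+\varrho\sin\theta,\ y_3,\dots,y_d)
\]
such that $1+7\eta\le\varrho\le1+8\eta$, $\uppi/6\le\theta\le\uppi/3$, $\dist(\theta,\varepsilon\mathbb Z)\ge\varepsilon/4$, and $|y_i|\le d$ for $i\ge3$. For small $\varepsilon$,
\[
|Y|\ge(\uppi/24)\,\eta\,(2d)^{d-2}.
\]
Let $N_y$ be the set of steps $\xi$ for which $R>\varepsilon/8$, or $|y_i+\xi_i|>d$ for some $i\ge3$. Markov's inequality, and averaging each $y_i$ over $[-d,d]$, give
\begin{equation}\label{eq.bad}
\frac1{|Y|}\int_Y\PP(\xi\in N_y)\,\md y\le\frac{128h^2}\eta+(d-2)\frac{\EE|\xi_1|}{2d}\le C\varepsilon^2 .
\end{equation}

Fix $y\in Y$. Its angle $\theta$ lies between two consecutive multiples of $\varepsilon$, say $k_0\varepsilon$ with $k_0$ even and $k_1\varepsilon$ with $k_1$ odd. For $a\in\{0,1\}$, let
\[
f_a(z)=(z_1-d)\cos(k_a\varepsilon)+(z_2-d)\sin(k_a\varepsilon)-1 .
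\]
These affine functions have unit gradients $n_0$ and $n_1$, which make an angle $\varepsilon$. Both $f_0(y)$ and $f_1(y)$ lie in $[\varrho\cos\varepsilon-1,\varrho-1]\subseteq[6\eta,8\eta]$.

Let $z=y+\xi$ with $\xi\notin N_y$. The polar angle of $(z_1-d,z_2-d)$ differs from $\theta$ by less than $\varepsilon/4$, so it lies between the same multiples of $\varepsilon$. For small $\varepsilon$, both $z_1-d$ and $z_2-d$ lie in $(0,1)$. This makes $\ell_{ijk}(z)$ negative unless $\{i,j\}=\{1,2\}$. For that pair, the maxima over even and odd $k$ are $f_0(z)$ and $f_1(z)$. Here exchanging $i$ and $j$ replaces $k$ by $2J-k$, which has the same parity. Thus
\[
z\in K_v\iff f_0(z)\le v\eta\ \text{ and }\ f_1(z)\le(2+v/2)\eta .
\]
Also $|f_0(z)-f_1(z)|\le2(1-\cos\varepsilon)\le\eta$. For $v\in[1,2]$ the first inequality therefore implies the second, and for $v\in[6,7]$ the second implies the first.

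Consequently, outside $N_y$, the set $K_v-y$ agrees with a half-space $\{\bra{\xi,n_a}\le-t\}$, where
\[
\begin{array}{lll}
a=0, & t=f_0(y)-v\eta, & \text{for }v\in[1,2],\\[2pt]
a=1, & t=f_1(y)-(2+v/2)\eta, & \text{for }v\in[6,7].
\end{array}
\]
In both cases $0<t\le7\eta\le h/2$, and in particular $y\notin K_v$.

\paragraph{No reflection suits both.}
Let $\omega_a$ be the angle between the lines through $F(y)$ and $n_a$. Whatever $F(y)$ is, $\omega_0+\omega_1\ge\varepsilon$. Lemma~\ref{lem.half} and \eqref{eq.compare} give
\[
\int_{[1,2]\cup[6,7]}e^{-v}\PP(y+\xi\in K_v,\ y+\sigma\xi\notin K_v)\,\md v
\ge e^{-7}\{\varepsilon/8-4\PP(\xi\in N_y)\}.
\]
By \eqref{eq.bad}, the average of the right-hand side over $Y$ is at least $e^{-7}\varepsilon/16$ for small $\varepsilon$.

By symmetry, the same holds on $2d(d-1)\ge d^2$ copies of $Y$, one for each unordered pair of coordinates and each choice of their two signs. The copies are disjoint, since exactly those two coordinates exceed $d$ in absolute value. Their total volume is at least $(\uppi/96)\eta|Q|$. As $I\le3|Q|$, formula \eqref{eq.slice} gives $b\ge c\,\eta\varepsilon$, which proves \eqref{eq.goal}.

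\paragraph{Smoothing and scaling.}
Let $\pi_\tau(x)$ be proportional to $e^{-\tau\|x\|^2/2}$ times the convolution of $\pi$ with $\mathsf N(0,\tau I_d)$. This density is positive and smooth, and it has the symmetries of $\pi$. The convolution is log-concave, and the Hessian of its negative logarithm is $I_d/\tau$ minus a covariance matrix. Therefore
\[
\tau I_d\preceq-\nabla^2\log\pi_\tau\preceq(\tau+1/\tau)I_d .
\]
Furthermore, $\Delta=\int|\pi_\tau-\pi|\,\md x\to0$ as $\tau\to0$.

By \eqref{eq.b}, replacing $\pi$ by $\pi_\tau$ changes $r$ by at most $2\Delta$ and $b$ by at most $3\Delta$, uniformly over step sizes and fields. Choose $\tau$ so that $2\Delta\le r_*/4$ and so that \eqref{eq.goal} holds for $\pi_\tau$ with $c/2$ in place of $c$. By \eqref{eq.rh}, the rejection rate of $\pi_\tau$ is below $r_*$ at $h=r_*$ and above $r_*$ at $h=16r_*$. It is continuous in $h$, so it equals $r_*$ somewhere in between.

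By symmetry, $\pi_\tau$ is centred and its covariance is a multiple of the identity. Rescaling space and $\delta$ by a common factor makes this multiple one. It changes neither $r$ nor the infimum of $b$ over fields.\qed

\subsection{Proof of Proposition~\ref{prop.cube}}

For $t,t'\in[1,2]$, consider the quadrant $H=\{\xi:\xi_1\le-th,\ \xi_2\le t'h\}$. We claim that
\[
\PP(\xi\in H,\ \sigma\xi\notin H)\ge c_1
\]
for an absolute constant $c_1>0$. The probability does not depend on $h$. It involves only the projection of the Gaussian vector $\xi$ onto the span of $F$ and the first two basis vectors, so we may take $d=3$. It is continuous in $(F/\|F\|,t,t')$, which ranges over a compact set.

If the probability vanished, we would have $H\subseteq\sigma H$, and so $H=\sigma H$. The two facets of $H$ have different offsets, $-th$ and $t'h$, so the orthogonal map $\sigma$ would fix both of their normals. This is impossible because $\sigma$ fixes only a line, and the claim follows.

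Put $m=hd\le m_0$, let $L\ge3$, and assume $Lh\le1/4$. For each ordered pair $i\ne j$, consider the points $y$ with $y_i=1+th$ and $y_j=1-t'h$, where $t,t'\in[1,2]$, and with all other coordinates in $[Lh,1-Lh]$. These sets are disjoint and lie outside the cube. Their total volume is
\[
d(d-1)h^2(1-2Lh)^{d-2}\ge\tfrac12m^2e^{-4Lm_0}.
\]
For such $y$, the set $[0,1]^d-y$ agrees with the corresponding quadrant unless $|\xi_i|\vee|\xi_j|>1/2$ or another coordinate of $y+\xi$ leaves $[0,1]$. Averaged over $y$, this exception has probability at most $8h^2+2m_0\EE(|\zeta|-L)_+$, with $\zeta$ standard Gaussian. Choose $L$, and then $h_0$, so that this is at most $c_1/4$. By \eqref{eq.compare}, $b\ge c_0m^2$ with $c_0=c_1e^{-4Lm_0}/4$. Since $r\le d\EE|\xi_1|\le m$, we conclude that $b\ge c_0r^2$.\qed

\section{Proof of Theorem~\ref{thm.cube}}\label{app.cube}

Put $m=hd$ and $\gamma=m\wedge m^2$, and note that $h\le1/2$. For a random vector $W$, write $\|W\|_2=(\EE\|W\|^2)^{1/2}$. For functions of the state, this norm is taken at stationarity. Each coordinate has variance $1/12$, so it suffices to prove
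\begin{equation}\label{eq.msd}
\|X_n-X_0\|_2^2\le Cn\delta^2/m^2=Cn/d .
\end{equation}

Write states as $(x,\xi)$, and let $\iota(x,\xi)=(x,-\xi)$. Under C1 and C2, Steps 1 and 2 form a deterministic map $\Phi$ that preserves the stationary law. Inspecting its three branches shows that $\iota\circ\Phi$ is an involution, so $\Phi^{-1}=\iota\circ\Phi\circ\iota$. Let $Z_j$ be the state after iteration $j$, and let $\hat Z_j=\Phi(Z_{j-1})$. Let $B_j$ be the indicator of a refreshment in iteration $j$. Both $Z_j$ and $\hat Z_j$ have position $X_j$ and the stationary law.

\subsection{Orbits are short}

Let $g(x,\xi)$ be the long-run average of the position along the orbit of $(x,\xi)$ under $\Phi$. By Birkhoff's theorem it exists almost surely, and $g\circ\Phi=g$.

\begin{lemma}\label{lem.orbit}
We have $\|g-x\|_2\le C\delta/\gamma$.
\end{lemma}

\begin{proof}
Let $\Lambda(x,\xi)$ be the supremum of the distances from $x$ reached by the orbit before it first backtracks. Since $\Phi^{-1}=\iota\circ\Phi\circ\iota$, after backtracking the orbit retraces its steps to $(x,-\xi)$. After a second backtrack it returns to $(x,\xi)$. Hence $\|g-x\|\le\Lambda(x,\xi)\vee\Lambda(x,-\xi)$, and it suffices to show that $\EE\Lambda^2\le C\delta^2/\gamma^2$.

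Let $y_0=x$, and let $y_1,y_2,\dots$ be all the points proposed in Steps 1 and 2, in order, up to the first backtrack. Consecutive points are at distance $\|\xi\|$. The list ends the first time that two consecutive points lie outside $Q$. Define the independent and identically distributed exit times
\[
\tau_i=\min\{k\ge1:x_i+k\xi_i\notin[0,1]\}.
\]
By C2, a reflection does not change the $i$th component of the direction while the $i$th coordinate is in $[0,1]$. So $(y_k)_i=x_i+k\xi_i$ for $k\le\tau_i$, and $y_{\tau_i}\notin Q$ if the list gets that far.

Let $T$ be the least $k$ such that both $k$ and $k+1$ occur among $\tau_1,\dots,\tau_d$, with $T=\infty$ if there is none. The list ends by index $T+1$, and its points in $Q$ have index at most $T-1$. Therefore
\begin{equation}\label{eq.Lambda}
\Lambda\le\{(T-1)\|\xi\|\}\wedge d^{1/2}.
\end{equation}

We have $\PP(\tau_i\le k)=\EE(1\wedge k|\xi_i|)$. For $1\le k\le1/h$ this gives
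\[
\PP(\tau_i=k)\ge\EE(|\xi_i|;\,|\xi_i|\le h)\ge0.3\,h .
\]
Let $M=\lfloor1/(2h)\rfloor\ge1/(4h)$, and split the coordinates into two groups of size at least $d/3$. For $j\le M$, the value $2j-1$ occurs in the first group and $2j$ in the second with probability at least $(1-e^{-m/10})^2$. The event that $2j-1$ and $2j$ do not both occur thus has probability at most
\[
1-(1-e^{-m/10})^2\le e^{-c\gamma}.
\]

The counts $\#\{i:\tau_i=k\}$ are multinomial, and hence negatively associated \citep{joag}. In particular, decreasing events that depend on disjoint sets of counts have joint probability at most the product of their probabilities. It follows that
\[
\PP(T>2j-1)\le e^{-c\gamma j}\qquad(1\le j\le M).
\]
Consequently,
\[
\EE\{(T-1)^4;\,T\le2M\}\le\sum_{l\ge1}4l^3e^{-c\gamma l/2}\le\frac C{\gamma^4},\qquad
\PP(T>2M)\le e^{-c\gamma/(4h)}\le\frac{Ch^2}{\gamma^2}.
\]
Use the first bound in \eqref{eq.Lambda} on $\{T\le2M\}$, with the Cauchy--Schwarz inequality and $\EE\|\xi\|^4\le3\delta^4$. Use the second on $\{T>2M\}$. This gives $\EE\Lambda^2\le C(\delta^2+dh^2)/\gamma^2=2C\delta^2/\gamma^2$.
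\end{proof}

\subsection{The effect of refreshment}

Call a square-integrable vector function $k$ of the state \emph{centred} if its average over $\xi$ is zero for each $x$. For centred $k$,
\begin{equation}\label{eq.mart}
\Big\|\sum_{j=1}^nB_jk(Z_j)\Big\|_2=\Big\|\sum_{j=1}^nB_jk(\hat Z_j)\Big\|_2=(nq)^{1/2}\|k\|_2 .
\end{equation}
Indeed, given $B_j=1$ and $X_j$, the new direction has its stationary law and is independent of the past. Likewise, the discarded direction has its stationary law and is independent of the future. So the terms of each sum are orthogonal.

The terms $(B_j-q)k(\hat Z_j)$ are martingale differences, so their sum also has norm at most $(nq)^{1/2}\|k\|_2$. Subtracting it from the second sum in \eqref{eq.mart} gives, for $q>0$,
\begin{equation}\label{eq.sum}
\Big\|\sum_{j=1}^nk(\hat Z_j)\Big\|_2\le2(n/q)^{1/2}\|k\|_2 .
\end{equation}

\paragraph{A bound for rare refreshment.}
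Let $k$ be $g$ minus its average over $\xi$, so that $\|k\|_2\le\|g-x\|_2$. Since $g$ is invariant under $\Phi$,
\[
g(Z_n)-g(Z_0)=\sum_{j=1}^nB_j\{k(Z_j)-k(\hat Z_j)\}.
\]
Lemma~\ref{lem.orbit} and \eqref{eq.mart} now give
\begin{equation}\label{eq.rare}
\|X_n-X_0\|_2^2\le4\{1+(nq)^{1/2}\}^2\|g-x\|_2^2\le C(1+nq)\delta^2/\gamma^2 .
\end{equation}

\paragraph{A bound for frequent refreshment.}
Let $D(x,\xi)$ be the change in position under $\Phi$, so that $\|D\|_2\le2\delta$. Now let $k$ be $D$ minus its average over $\xi$. We have $X_j-X_{j-1}=D(Z_{j-1})=-D(\iota\hat Z_j)$. Adding the two expressions and summing over $j$,
\begin{align*}
2(X_n-X_0)&=D(Z_0)-D(Z_n)+\sum_{j=1}^n\{k(Z_j)-k(\iota\hat Z_j)\}\\
&=D(Z_0)-D(Z_n)+\sum_{j=1}^nB_j\{k(Z_j)-k(\hat Z_j)\}+\sum_{j=1}^n(k-k\circ\iota)(\hat Z_j).
\end{align*}
Both $k$ and $k\circ\iota$ are centred, with norm at most $2\delta$. By \eqref{eq.mart} and \eqref{eq.sum}, the right-hand side has norm at most $4\delta+4\delta(nq)^{1/2}+8\delta(n/q)^{1/2}$. Hence, for $q>0$,
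\begin{equation}\label{eq.freq}
\|X_n-X_0\|_2^2\le64\,n\delta^2/q .
\end{equation}

\subsection{Conclusion}

If $m\ge1$, then $\gamma=m$ and \eqref{eq.rare} gives \eqref{eq.msd}. If $m<1$, then $\gamma=m^2$ and there are three cases.
\begin{itemize}
\item If $n\le m^{-2}$, the triangle inequality gives $\|X_n-X_0\|_2^2\le4n^2\delta^2\le4n\delta^2/m^2$.
\item If $q\ge m^2$, then \eqref{eq.freq} gives \eqref{eq.msd}.
\item If $n>m^{-2}$ and $q<m^2$, then $1+nq\le2nm^2$, and \eqref{eq.rare} gives \eqref{eq.msd}.
\end{itemize}
Thus \eqref{eq.msd} holds in all cases, which proves Theorem~\ref{thm.cube}.\qed

\end{document}
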